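\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}

\title{Proving Online Risk Control From a Single Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To keep prediction sets reliable under distribution shift, the \texttt{Rolling RC} method of Feldman, Ringel, Bates and Romano tunes one parameter online so that the average loss converges to a chosen level on every data stream. Existing proofs of this guarantee and its relatives confine the parameter, or the accumulated error, to a region at all times. We give a direct proof that inspects one round: the last one whose error has the same sign as the total error. A single chain of inequalities then bounds the risk from both sides, with no auxiliary lemma, inductive hypothesis or contradiction. The proof yields the full theorem and its $1/T$ finite-sample bound for every initial value, and it applies equally to multiple risks.
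\end{abstract}

\section{Introduction}\label{sec:introduction}

A forecaster that runs for months will meet conditions it was not trained on. Consider a grid operator who relies on hourly intervals for electricity demand. The weather and the habits of consumers change, yet the intervals should continue to fail at about the advertised rate. A natural remedy is feedback: widen the intervals after a bad hour and narrow them after a good one. This paper gives a very short explanation of why the remedy works.

Formally, let $\{(X_t,Y_t)\}_{t\geq1}$ be an arbitrary stream in $\mathcal{X}\times\mathcal{Y}$. In round $t$ the learner sees $X_t$, announces a set $\hat{C}_t(X_t)\subseteq\mathcal{Y}$, and incurs the loss $l_t=L(Y_t,\hat{C}_t(X_t))$. Given a target level $r$, the aim is
\begin{equation}\label{eq:risk}
\lim_{T\to\infty}\frac1T\sum_{t=1}^T l_t=r.
\end{equation}
The main theorem of \citet{feldman} states that their \emph{rolling risk control} procedure (\texttt{Rolling RC}) achieves~\eqref{eq:risk} for bounded losses, provided that extreme values of its parameter produce the full set and the empty set, and that the losses of these two sets lie below and above $r$, respectively.

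In this work, we prove that theorem by reasoning from an observed loss back to the parameter. Suppose that the total error $\sum_{t\leq T}(l_t-r)$ is positive, and cut the sum after its last positive term. The cut cannot lower the sum. In the round of that term the learner did not announce the full set, so the parameter was not large. Up to a shift and a scale, however, the parameter \emph{is} the sum of the preceding terms. Hence the total is at most a constant plus one term. The complete proof, which treats both signs together, takes a few lines in Appendix~\ref{app:main}. Section~\ref{sec:comparison} compares it with the simplest earlier arguments we know.

\subsection{Counting the Misses of an Interval Forecaster}\label{sec:example}

Suppose that the operator accepts a miss rate of $r=0.1$. The parameter starts at $\theta_1=0$ and moves by $0.05(l_t-0.1)$, where $l_t=1$ for a miss and $l_t=0$ otherwise. The forecast is $\mathbb{R}$ when $\theta_t>1$, empty when $\theta_t<-1$, and a nonempty bounded interval in between. Say that the first $T$ rounds contain $N\geq1$ misses, the last of them in round $t$. The real line cannot miss, so
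\[
1\geq\theta_t=0.05\bigl((N-1)-0.1(t-1)\bigr),
\qquad\text{and therefore}\qquad
N\leq0.1\,T+20.9 .
\]
Nothing was lost by looking at one round: seven successes followed by $24$ misses give equality at $T=31$.

\section{Background}\label{sec:background}

Conformal prediction \citep{vovk} produces sets with a prescribed coverage rate from exchangeable data, and conformal risk control \citep{crc} does the same for monotone losses. For arbitrary streams, \citet{aci} introduced \emph{adaptive conformal inference} (\texttt{ACI}). The feedback rule used below, and the observation that its parameter records the accumulated error, are theirs. They show by contradiction that the parameter stays in a fixed interval (Lemma~4.1), and then sum the updates (Proposition~4.1). \citet{feldman} carry these two steps over to general bounded losses, and \citet{cdt} carry them over to decision rules.

Later work has both shortened and generalized this analysis. The simplest earlier proof we know is that of \citet[Proposition~2]{pid}, a two-case induction on the accumulated coverage error, which adapts at once to bounded losses. Bounds on the iterates also underlie the theory of gradient equilibrium \citep{geq} and the unified guarantee of \citet[Theorem~B.1]{yeh}. The argument closest to ours is that of \citet{wang}, who bound the parameter under delayed feedback by following its excursions beyond each threshold.

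Bounding a total through the last step that increased it is an old device. We borrow it from the textbook analysis of the list scheduling rule of \citet{graham}, where a machine's load is bounded by looking at the last job it received. The proof of Riemann's rearrangement theorem likewise bounds an overshoot by one term. Our contribution is to apply this device to online risk control, selecting the round by the sign of the total error. We have not seen this proof in the literature. The algorithm and its guarantees are due to \citet{feldman}.

\section{Proposed Proof}\label{sec:proposed}

\subsection{General formulation}\label{sec:general}

\texttt{Rolling RC} takes a set-valued function $f$, a step size $\gamma>0$ and an initial value $\theta_1\in\mathbb{R}$. With $\mathcal{M}_t$ denoting the predictive model available in round $t$, it sets
\begin{equation}\label{eq:update}
\hat{C}_t(X_t)=f(X_t,\theta_t,\mathcal{M}_t),
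\qquad
l_t=L(Y_t,\hat{C}_t(X_t)),
\qquad
\theta_{t+1}=\theta_t+\gamma(l_t-r).
\end{equation}
How the models are trained plays no role. The following is Theorem~1 of \citet{feldman}, together with its finite-sample bound. We prove it in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $m$ and $M$ be constants such that, for every input $x$ and model $\mathcal{M}$,
\[
f(x,\theta,\mathcal{M})=\mathcal{Y}\ \text{ if }\theta>M,
\qquad
f(x,\theta,\mathcal{M})=\emptyset\ \text{ if }\theta<m.
\]
Let the loss be bounded, say $|L-r|\leq D$, with $L(y,\mathcal{Y})\leq r\leq L(y,\emptyset)$ for every $y\in\mathcal{Y}$. Then, for every data stream, every sequence of models and every $T\geq1$, the procedure~\eqref{eq:update} satisfies
\begin{equation}\label{eq:bound}
\left|\frac1T\sum_{t=1}^T l_t-r\right|\leq\frac{K/\gamma+D}{T},
\qquad\text{where } K=\max\{|M-\theta_1|,\,|m-\theta_1|\}.
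\end{equation}
In particular, \eqref{eq:risk} holds.
\end{theorem}

This statement has the full strength of the original. It is deterministic, it requires no monotonicity of $f$ or $L$, and it permits equality where the original assumes $L(y,\mathcal{Y})<r<L(y,\emptyset)$. If $|L|\leq B$, then $|r|\leq B$ and we may take $D=2B$, which turns~\eqref{eq:bound} into the bound reached at the end of the original proof. The original lemma places every $\theta_t$ in $[m-2\gamma B,\,M+2\gamma B]$, and so presupposes that $\theta_1$ lies there. In that case $K/\gamma+2B$ is at most the constant $(M-m+4\gamma B)/\gamma$ reported by \citet[Appendix~A.1]{feldman}. Our proof places no condition on $\theta_1$. Finally, the example of Section~\ref{sec:example}, where $K/\gamma=20$ and $D=0.9$, attains equality in~\eqref{eq:bound}.

\subsection{Controlling Multiple Risks}\label{sec:multi}

\citet{feldman} also control $k$ losses $L_1,\dots,L_k$ at levels $r^1,\dots,r^k$. The function $f$ then receives a vector $(\theta^1_t,\dots,\theta^k_t)$, and each coordinate follows its own loss:
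\[
l^i_t=L_i(Y_t,\hat{C}_t(X_t)),
\qquad
\theta^i_{t+1}=\theta^i_t+\gamma^i(l^i_t-r^i),
\qquad\gamma^i>0.
\]
Their Theorems~2 and~3 rest on two further lemmas. Both theorems are contained in the next statement, which needs no new argument; see Appendix~\ref{app:multi}.

\begin{theorem}\label{thm:multi}
Fix $i$ and let $|L_i-r^i|\leq D^i$. Suppose that $\hat{C}_t(X_t)=\mathcal{Y}$ whenever $\theta^i_t>M^i$, and that $L_i(y,\mathcal{Y})\leq r^i$ for every $y$. Then, for every $T\geq1$,
\[
\frac1T\sum_{t=1}^T l^i_t\leq r^i+\frac{|M^i-\theta^i_1|/\gamma^i+D^i}{T}.
\]
If, in addition, $\hat{C}_t(X_t)=\emptyset$ whenever $\theta^i_t<m^i$, and $L_i(y,\emptyset)\geq r^i$ for every $y$, then $\frac1T\sum_{t=1}^T l^i_t\to r^i$.
\end{theorem}

\section{Comparison With Earlier Proofs}\label{sec:comparison}

Several of the earlier proofs were written for other settings. For a fair comparison, we reduce them to what Theorem~\ref{thm:main} requires.

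\subsection{Comparing to Induction and Contradiction}

Transferred to our setting, the induction of \citet{pid} has the following steps.
\begin{enumerate}
\item Propose the invariant $\theta_t\leq U$, where $U=\max\{\theta_1,M+\gamma D\}$, and check it at $t=1$.
\item If $\theta_t\leq M$, bound one update to get $\theta_{t+1}\leq M+\gamma D\leq U$.
\item If $M<\theta_t\leq U$, the set is $\mathcal{Y}$, so $l_t\leq r$ and $\theta_{t+1}\leq\theta_t\leq U$.
\item Repeat steps 1--3 for the invariant $\theta_t\geq\min\{\theta_1,m-\gamma D\}$.
\item Sum the updates to express the total error through $\theta_{T+1}$.
\end{enumerate}
The proofs of \citet{aci} and \citet{feldman} have the same ingredients, and arrange steps 2 and 3 as a contradiction at a violation of the invariant.

Our proof keeps the steps that simply apply the assumptions: it sums the updates, bounds one loss, and invokes the condition on $f$ in one round. It removes the two invariants, their base cases, the two inductions and the split according to the position of $\theta_t$. In their place is the choice of one index.

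\subsection{Comparing to Excursions}

Without delays, the argument of \citet{wang} amounts to going back to the last round with $\theta_t\leq M$. One has to ensure that such a round exists, which is where the initial value enters. One then applies the condition on $f$ in all later rounds to learn the signs of their errors. The lower bound uses a different round, the last with $\theta_t\geq m$.

Our round is selected from the losses alone. It exists because a nonzero sum has a term of its own sign. The later errors have the required sign by definition, and the same selection rule serves both directions.

\section{Conclusion}

We have derived the risk guarantee of \texttt{Rolling RC} from a single round, the last one that pushed the total error in its final direction. The earlier proofs were already elementary, and what we gain is that no invariant has to be found or maintained. One limitation is that the argument uses the order of the real line. It handles vector parameters one coordinate at a time, and does not replace the multivariate analysis of \citet{geq}. We have also treated only a constant step size, as in the original theorem.

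\appendix

\section{Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Write $S_n=\sum_{s=1}^n(l_s-r)$, so that the update rule reads $\theta_t-\theta_1=\gamma S_{t-1}$. We may assume that $S_T\neq0$. Let $\sigma=\pm1$ be its sign, and let $l_t-r$ be the last term of $S_T$ that has this sign.

A loss above $r$ rules out the set $\mathcal{Y}$, and so forces $\theta_t\leq M$; a loss below $r$ rules out $\emptyset$, and so forces $\theta_t\geq m$. Thus $\sigma(\theta_t-\theta_1)\leq K$. Since no later term has sign $\sigma$,
\[
|S_T|=\sigma S_T\;\leq\;\sigma S_t
=\frac{\sigma(\theta_t-\theta_1)}{\gamma}+|l_t-r|
\;\leq\;\frac{K}{\gamma}+D.
\]
Dividing by $T$ gives~\eqref{eq:bound}, and hence~\eqref{eq:risk}.
\end{proof}

\subsection{General Version of Theorem~\ref{thm:main}}

The proof never uses the fact that the outputs of $f$ are sets. It remains valid for any output space, with $\mathcal{Y}$ replaced by an output whose loss is always at most $r$, and $\emptyset$ by an output whose loss is always at least $r$. This is the abstract setting of \citet[Appendix~A.2]{feldman}.

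\subsection{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

\begin{proof}
The proof in Appendix~\ref{app:main} uses $f$ only through the two implications ``$\theta_t>M$ gives $\hat{C}_t(X_t)=\mathcal{Y}$'' and ``$\theta_t<m$ gives $\hat{C}_t(X_t)=\emptyset$''. Under the hypotheses of the second claim, it therefore applies to $\theta^i_t$ and $l^i_t$, and gives the limit. For the first claim, we may assume that $\sum_{t=1}^T(l^i_t-r^i)>0$. Then $\sigma=1$, only the hypotheses on $\mathcal{Y}$ are used, and the same chain holds with $K=|M^i-\theta^i_1|$.
\end{proof}

\end{document}
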